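\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\HyperPCTL}{\textsf{HyperPCTL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Tr}{\mathbf{P}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\Diamond}
\newcommand{\hs}{\hat{s}}
\newcommand{\hsig}{\hat{\sigma}}
\newcommand{\win}{\mathit{win}}
\newcommand{\lose}{\mathit{lose}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof that HyperPCTL Model Checking\\ for MDPs Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Undecidability Proof for HyperPCTL on MDPs}
\institute{}
\maketitle

\begin{abstract}
\'Abrah\'am, Bartocci, Bonakdarpour, and Dobe showed that \HyperPCTL{} model
checking for Markov decision processes (MDPs) is undecidable when schedulers
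may use memory and randomization. Their proof relies on the undecidability of
emptiness for probabilistic B\"uchi automata. We give a short proof directly
from Post's correspondence problem. Two runs are forced to pick the same
sequence of indices, and the two resulting words appear as the decimal digits
of two reachability probabilities. The argument uses no automata, no nested
probability operators, and no quantifier alternation. It also applies when
quantification is restricted to finite-memory non-probabilistic schedulers.
Together with Neary's theorem on five word pairs, it gives undecidability for a
fixed formula on MDPs with 14 states, whose rational transition probabilities
are the input.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{hyperproperty}~\cite{cs10} constrains how several executions of a
system relate to each other. In a probabilistic system, a typical requirement
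is that an observation be equally likely from two initial states. The logic
\HyperPCTL{}~\cite{ab18} expresses such requirements for Markov chains.
\'Abrah\'am, Bartocci, Bonakdarpour, and Dobe~\cite{abbd20,dabb22} extended it
to \emph{Markov decision processes} (MDPs) by adding quantifiers over
schedulers, and proved that model checking then becomes undecidable. This paper
gives an elementary proof of their theorem.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex]
\node[draw,circle] (a) at (0,0) {$\ell_i$};
\node[circle,fill,inner sep=1.6pt] (d) at (1.8,0) {};
\node[draw,circle] (b) at (5,0) {$\ell_j$};
\node[draw,rounded corners] (w) at (5,1.1) {$\win$};
\node[draw,rounded corners] (l) at (5,-1.1) {$\lose$};
\draw (a) -- node[above] {$j$} (d);
\draw[->] (d) -- node[above left] {$0.12$} (w);
\draw[->] (d) -- node[above,pos=0.7] {$0.01$} (b);
\draw[->] (d) -- node[below left] {$0.87$} (l);
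\end{tikzpicture}
\caption{A state $\ell_i$ that holds the word $12$. The action $j$ only selects
where the run continues.}
\label{fig:gadget}
\end{figure}

The idea is visible in Fig.~\ref{fig:gadget}. A state holds a word $x$ of
nonzero digits. From this state, a run wins with probability $0.x$, continues
with probability $10^{-|x|}$, and loses otherwise. Continuing shifts all later
gains by $|x|$ decimal places, so the winning probability concatenates the words
along the run. For example, the word sequences $(12,\,1)$ and $(1,\,21)$ give
\[
0.12+0.01\cdot 0.1 \;=\; 0.121 \;=\; 0.1+0.1\cdot 0.21 .
\]
Post's correspondence problem (PCP) asks whether a single index sequence selects
the same concatenation from two lists of words. We use one run for each list.
The formula says that the runs never show different indices, that the sequence
ends, and that the winning probabilities are equal.

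Our contribution is this reduction and its correctness proof, which consists of
one independence argument and one induction. The only external fact needed for
the theorem is the undecidability of PCP~\cite{post46}. The reduction also covers
finite-memory non-probabilistic schedulers. By Neary's result on five word
pairs~\cite{neary15}, the formula and the number of states can be fixed.

The earlier proofs that we know take a longer route. Both~\cite{abbd20} and the
independent work of Dimitrova, Finkbeiner, and Torfah~\cite{dft20} on the logic
\textsf{PHL} start from emptiness of probabilistic B\"uchi automata. Its
undecidability~\cite{bbg08} rests in turn on an undecidability theorem for
probabilistic finite automata. Pontiggia et al.~\cite{pmacc25} start from
emptiness of probabilistic finite automata, for the related logic
\textsf{PHyperLTL}. These reductions are short, but leave the encoding of
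computation to the cited theorem. In Rote's streamlined
account~\cite[Sect.~5]{rote24}, that theorem is derived from PCP by coding words
as acceptance probabilities, converting an equality test into a threshold test,
and making the threshold strict. We need neither the automata nor the last two
steps, because \HyperPCTL{} can compare two probabilities itself. One can also
obtain the theorem from the undecidability of scheduler synthesis for
\textsf{PCTL}, which Br\'azdil et al.~\cite{bbfk06} prove by simulating counter
machines with nested formulas.

Both of our ingredients have precedents. Forcing runs to agree on their actions
is the device of~\cite{abbd20,dft20,pmacc25}. Coding words as digits of a
probability goes back to Rabin~\cite{rabin63}, and was applied to PCP by Nasu
and Honda~\cite{nh69}. Closest to our use of it are the reductions from PCP to
equality problems for probabilistic automata by Gimbert and
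Oualhadj~\cite{go10}, who credit Bertoni, and by Chatterjee, Henzinger, and
Tracol~\cite{cht11}. What we add is a direct combination of the two ingredients,
in an MDP where the chances of winning, continuing, and losing at a state do not
depend on the action. As a result, memory and randomization need no separate
treatment.

\paragraph{Organization.} Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:hpctl} recalls the logic and states the results, and
Section~\ref{sec:concl} concludes. The complete proofs are in the Appendix.

\section{Preliminaries}
\label{sec:pre}

We use the models of~\cite{abbd20}.

\begin{definition}
A \emph{Markov decision process} is a tuple $\M=(S,\Act,\Tr,\AP,L)$ with finite
sets $S$ of states, $\Act$ of actions, and $\AP$ of atomic propositions, a
labeling $L:S\to 2^{\AP}$, and transition probabilities
$\Tr:S\times\Act\times S\to[0,1]$. Each sum $\sum_{s'}\Tr(s,\alpha,s')$ is $0$ or
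$1$. In the latter case $\alpha$ is \emph{enabled} in $s$, and every state has an
enabled action.
\end{definition}

A state $s$ is \emph{absorbing} if $\Tr(s,\alpha,s)=1$ for all enabled $\alpha$.
MDPs given as inputs have rational transition probabilities.

\begin{definition}
A \emph{scheduler} $\sigma=(Q,\mathit{act},\mathit{mode},\mathit{init})$ consists
of a countable set $Q$ of modes, a distribution $\mathit{act}(q,s,\cdot)$ on the
actions enabled in $s$ for each $(q,s)\in Q\times S$, and functions
$\mathit{mode}:Q\times S\to Q$ and $\mathit{init}:S\to Q$. It is
\emph{finite-memory} if $Q$ is finite, \emph{memoryless} if $|Q|=1$, and
\emph{non-probabilistic} if $\mathit{act}$ takes only the values $0$ and $1$.
\end{definition}

A scheduler induces a discrete-time Markov chain on $Q\times S$, which moves from
$(q,s)$ to $(\mathit{mode}(q,s),s')$ with probability
$\sum_\alpha\mathit{act}(q,s,\alpha)\,\Tr(s,\alpha,s')$. The \emph{run from $s$
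under $\sigma$} is the random sequence of MDP states visited by this chain when
started in $(\mathit{init}(s),s)$.

\section{HyperPCTL for MDPs}
\label{sec:hpctl}

A lower bound for a fragment applies to the whole logic, so we recall only the
part of \HyperPCTL{} that we use.

\subsection{HyperPCTL Syntax}

Our formulas have the form
\begin{equation}
\label{eq:fragment}
\exists\hsig.\ \exists\hs(\hsig).\ \exists\hs'(\hsig).\ \psi ,
\end{equation}
where $\hsig$ is a scheduler variable and $\hs,\hs'$ are state variables. The
body $\psi$ is a Boolean combination of atoms $a_{\hs}$ and $a_{\hs'}$, for
$a\in\AP$, and of comparisons ($<$, $=$, $>$) between constants and terms
$\pr(\F\chi)$. Here $\chi$ is a Boolean combination of atoms. In the grammar
of~\cite{abbd20}, $\F\chi$ abbreviates $\mathtt{true}\,\mathcal{U}\,\chi$, and
$x=y$ can be written as $\neg(x<y)\wedge\neg(y<x)$.

\subsection{HyperPCTL Semantics}

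Given a scheduler $\sigma$ and states $s,s'$, the body $\psi$ is evaluated in the
\emph{self-composition}, the product of two copies of the induced chain. That is,
we take \emph{independent} runs $X_0X_1\cdots$ from $s$ and $Y_0Y_1\cdots$ from
$s'$, both under $\sigma$. At time $t$, the atom $a_{\hs}$ holds if
$a\in L(X_t)$, and $a_{\hs'}$ holds if $a\in L(Y_t)$. Atoms outside $\pr$ refer to
time $0$. The value of $\pr(\F\chi)$ is the probability that $\chi$ holds at some
time. The MDP satisfies~\eqref{eq:fragment} if $\psi$ is true for some choice of
$\sigma$, $s$, and $s'$. The \emph{model checking problem} asks whether a given
MDP satisfies a given formula.

\subsection{The Expressive Power of HyperPCTL}

The first sentence of the following theorem is Theorem~1 of~\cite{abbd20}.

\begin{theorem}
\label{thm:undec}
The \HyperPCTL{} model checking problem for MDPs is undecidable. This holds
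already for formulas of the form~\eqref{eq:fragment}, and remains true if the
scheduler quantifier ranges over any class that contains all finite-memory
non-probabilistic schedulers.
\end{theorem}

\begin{corollary}
\label{cor:fixed}
There is a fixed formula of the form~\eqref{eq:fragment} whose model checking
problem is undecidable on MDPs with 14 states and 6 actions, the rational
transition probabilities being the input.
\end{corollary}

Memory matters here. There are only finitely many memoryless non-probabilistic
schedulers, and model checking over them is decidable~\cite{abbd20}. It also
matters that one event refers to both runs. Gerlach et al.~\cite{gwabj26} show
that one can decide whether schedulers exist that satisfy a conjunction of linear
comparisons between reachability probabilities of single runs. Our formula has
three probabilistic conjuncts, and two of them are of this kind. The remaining
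one says that the runs never disagree.

\section{Conclusion and Future Work}
\label{sec:concl}

The undecidability of \HyperPCTL{} on MDPs with memoryful schedulers follows from
PCP by reading words as decimal fractions. Our formula tests two probabilities
for exact equality, whereas the one in~\cite{abbd20} compares probabilities only
with $0$ and $1$. It would be interesting to have an equally short direct proof
for that qualitative fragment, and to determine the least number of states for
which Corollary~\ref{cor:fixed} holds.

\begin{thebibliography}{99}

\bibitem{abbd20}
\'Abrah\'am, E., Bartocci, E., Bonakdarpour, B., Dobe, O.:
Probabilistic hyperproperties with nondeterminism.
In: ATVA (2020). arXiv:2005.06115

\bibitem{ab18}
\'Abrah\'am, E., Bonakdarpour, B.:
HyperPCTL: A temporal logic for probabilistic hyperproperties.
In: QEST (2018)

\bibitem{bbg08}
Baier, C., Bertrand, N., Gr\"o{\ss}er, M.:
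On decision problems for probabilistic B\"uchi automata.
In: FoSSaCS (2008)

\bibitem{bbfk06}
Br\'azdil, T., Bro\v{z}ek, V., Forejt, V., Ku\v{c}era, A.:
Stochastic games with branching-time winning objectives.
In: LICS, pp. 349--358 (2006)

\bibitem{cht11}
Chatterjee, K., Henzinger, T.A., Tracol, M.:
The decidability frontier for probabilistic automata on infinite words.
arXiv:1104.0127 (2011)

\bibitem{cs10}
Clarkson, M.R., Schneider, F.B.:
Hyperproperties.
Journal of Computer Security 18(6), 1157--1210 (2010)

\bibitem{dft20}
Dimitrova, R., Finkbeiner, B., Torfah, H.:
Probabilistic hyperproperties of Markov decision processes.
In: ATVA (2020). arXiv:2005.03362

\bibitem{dabb22}
Dobe, O., \'Abrah\'am, E., Bartocci, E., Bonakdarpour, B.:
Model checking hyperproperties for Markov decision processes.
Information and Computation 289(B), 104978 (2022)

\bibitem{gwabj26}
Gerlach, L., Winkler, T., \'Abrah\'am, E., Bonakdarpour, B., Junges, S.:
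Tractable hyperproperties for MDPs.
arXiv:2604.06859 (2026)

\bibitem{go10}
Gimbert, H., Oualhadj, Y.:
Probabilistic automata on finite words: Decidable and undecidable problems.
In: ICALP (2010)

\bibitem{nh69}
Nasu, M., Honda, N.:
Mappings induced by PGSM-mappings and some recursively unsolvable problems of
finite probabilistic automata.
Information and Control 15, 250--273 (1969)

\bibitem{neary15}
Neary, T.:
Undecidability in binary tag systems and the Post correspondence problem for
five pairs of words.
In: STACS, LIPIcs 30, pp. 649--661 (2015)

\bibitem{pmacc25}
Pontiggia, F., Mac\'ak, F., Andriushchenko, R., Chiari, M., \v{C}e\v{s}ka, M.:
Decentralized planning using probabilistic hyperproperties.
arXiv:2502.13621 (2025)

\bibitem{post46}
Post, E.L.:
A variant of a recursively unsolvable problem.
Bulletin of the American Mathematical Society 52, 264--268 (1946)

\bibitem{rabin63}
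Rabin, M.O.:
Probabilistic automata.
Information and Control 6, 230--245 (1963)

\bibitem{rote24}
Rote, G.:
Probabilistic finite automaton emptiness is undecidable.
arXiv:2405.03035 (2024)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:undec}}

\subsection{Post's Correspondence Problem}

An instance of PCP is a list $(u_1,v_1),\dots,(u_k,v_k)$ of pairs of words over
$\{1,2\}$. A \emph{solution} is a sequence $i_0,\dots,i_{n-1}\in\{1,\dots,k\}$,
with $n\ge1$, such that
$u_{i_0}\cdots u_{i_{n-1}}=v_{i_0}\cdots v_{i_{n-1}}$. It is undecidable whether
a given instance has a solution~\cite{post46}.

For a word $x$ over $\{1,2\}$, let $\val{x}$ be the decimal fraction $0.x$, with
$\val{\varepsilon}=0$ for the empty word. Then
\[
\val{xy}=\val{x}+10^{-|x|}\val{y}
\qquad\text{and}\qquad
\val{x}+10^{-|x|}\le 1 .
\]
Since the digit $0$ is not used, $\val{x}=\val{y}$ holds only if $x=y$.

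\subsection{Mapping}

Given an instance, put $u_0=v_0=\varepsilon$. The index $0$ will mark the end of
a sequence.

\medskip\noindent\textbf{MDP $\M$:}
\begin{itemize}
\item The states are $\ell_0,\dots,\ell_k$, $r_0,\dots,r_k$, $\win$, and $\lose$.
The actions are $0,\dots,k$, and all of them are enabled everywhere.

\item The states $\ell_0$, $r_0$, $\win$, and $\lose$ are absorbing. For $i\ge1$
and every action $j$,
\begin{align*}
\Tr(\ell_i,j,\win)&=\val{u_i}, & \Tr(\ell_i,j,\ell_j)&=10^{-|u_i|},\\
\Tr(r_i,j,\win)&=\val{v_i},    & \Tr(r_i,j,r_j)&=10^{-|v_i|},
\end{align*}
and the remaining probability goes to $\lose$.

\item The proposition $a^i$ labels $\ell_i$ and $r_i$, for $0\le i\le k$. The
proposition $\mathit{left}$ labels $\ell_1,\dots,\ell_k$, the proposition
$\mathit{right}$ labels $r_1,\dots,r_k$, and $\goal$ labels $\win$.
\end{itemize}

\noindent\textbf{HyperPCTL formula:} Let
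$\mathit{clash}=\bigvee_{i\ne j}(a^i_{\hs}\wedge a^j_{\hs'})$, where
$0\le i,j\le k$, and
\begin{align*}
\varphi_k\;=\;\exists\hsig.\,\exists\hs(\hsig).\,\exists\hs'(\hsig).\ \
&\mathit{left}_{\hs}\wedge\mathit{right}_{\hs'}
 \;\wedge\; \pr(\F\,\mathit{clash})=0\\
&\wedge\; \pr(\F a^0_{\hs})>0
 \;\wedge\; \pr(\F\,\goal_{\hs})=\pr(\F\,\goal_{\hs'}).
\end{align*}
Both $\M$ and $\varphi_k$ are computable from the instance.

\subsection{Reduction}

Consider any scheduler, and independent runs $X$ from one of
$\ell_1,\dots,\ell_k$ and $Y$ from one of $r_1,\dots,r_k$. By construction, for
every $i\in\{0,\dots,k\}$:
\begin{quote}
$(*)$\quad Whatever the history and the chosen action, a run in $\ell_i$ moves to
$\win$ with probability $\val{u_i}$, to one of $\ell_0,\dots,\ell_k$ with
probability $10^{-|u_i|}>0$, and otherwise to $\lose$. The same holds with $r,v$
in place of $\ell,u$.
\end{quote}
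We say that the runs \emph{follow} a sequence
$i_0i_1\cdots\in\{0,\dots,k\}^\omega$ if, for every $t$, almost surely
$X_t\in\{\ell_{i_t},\win,\lose\}$ and $Y_t\in\{r_{i_t},\win,\lose\}$.

\begin{lemma}
\label{lem:follow}
$\pr(\F\,\mathit{clash})=0$ if and only if the runs follow some sequence.
\end{lemma}

\begin{proof}
Runs that follow a sequence almost surely never clash. For the converse, let
$I_t=\{i\mid\Pr(X_t=\ell_i)>0\}$ and $J_t=\{j\mid\Pr(Y_t=r_j)>0\}$. Both sets are
nonempty by~$(*)$. If $i\in I_t$ and $j\in J_t$, then independence gives
$\Pr(X_t=\ell_i,\,Y_t=r_j)>0$, so $i=j$. Hence $I_t=J_t=\{i_t\}$ for a single
index $i_t$, and the runs follow $i_0i_1\cdots$. \qed
\end{proof}

\begin{lemma}
\label{lem:value}
If the runs follow $i_0i_1\cdots$ and $i_n=0$, then $\pr(\F a^0_{\hs})>0$ and
\[
\pr(\F\,\goal_{\hs})=\val{u_{i_0}\cdots u_{i_{n-1}}},\qquad
\pr(\F\,\goal_{\hs'})=\val{v_{i_0}\cdots v_{i_{n-1}}}.
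\]
\end{lemma}

\begin{proof}
Write $U_t=u_{i_0}\cdots u_{i_{t-1}}$. We claim that
\[
\Pr(X_t=\ell_{i_t})=10^{-|U_t|}
\qquad\text{and}\qquad
\Pr(X_t=\win)=\val{U_t}.
\]
This is clear for $t=0$. By~$(*)$, one more step multiplies the first probability
by $10^{-|u_{i_t}|}$ and turns the second into
$\val{U_t}+10^{-|U_t|}\val{u_{i_t}}=\val{U_{t+1}}$, which proves the claim. In
particular, $\Pr(X_n=\ell_0)>0$. Almost surely, $X_n$ is one of the absorbing
states $\ell_0,\win,\lose$, so the probability of ever reaching $\win$ is
$\val{U_n}$. The argument for $Y$ is the same. \qed
\end{proof}

We conclude that the instance has a solution if and only if
$\M\models\varphi_k$.

\begin{itemize}
\item ($\Rightarrow$) Let $i_0,\dots,i_{n-1}$ be a solution, and put $i_t=0$ for
$t\ge n$. Take the scheduler with modes $0,\dots,n$ that starts in mode $0$, and
in mode $q$ plays action $i_{q+1}$ and passes to mode $\min(q+1,n)$. Its runs
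from $\ell_{i_0}$ and $r_{i_0}$ follow $i_0i_1\cdots$. By
Lemmas~\ref{lem:follow} and~\ref{lem:value}, all conjuncts of $\varphi_k$ hold.

\item ($\Leftarrow$) Take a scheduler and two states that witness $\varphi_k$.
The labels $\mathit{left}$ and $\mathit{right}$ place the start states as
required above. By Lemma~\ref{lem:follow}, the runs follow a sequence
$i_0i_1\cdots$, and $i_0\neq0$. Since $\pr(\F a^0_{\hs})>0$, there is a least $n$
with $i_n=0$, and $n\ge1$. Lemma~\ref{lem:value} and the last conjunct give
$\val{u_{i_0}\cdots u_{i_{n-1}}}=\val{v_{i_0}\cdots v_{i_{n-1}}}$. Thus
$i_0,\dots,i_{n-1}$ is a solution.
\end{itemize}

The first direction produces a finite-memory non-probabilistic scheduler, and the
second works for every scheduler. So the equivalence holds for each class of
schedulers in the statement, and Theorem~\ref{thm:undec} follows. \qed

\section{Proof of Corollary~\ref{cor:fixed}}

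Neary~\cite{neary15} proved that PCP is undecidable for instances with five pairs
of words. Coding the letters by distinct words over $\{1,2\}$ of a common positive
length does not change the solutions. For $k=5$, the MDP above has $2k+4=14$
states and $k+1=6$ actions, and the formula $\varphi_5$ does not depend on the
instance. \qed

\end{document}
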